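# Sensor Selection When Some Sensors Lie

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting $k$ out of $n$ sensors to predict an aggregate of all readings, when up to $b$ of the selected sensors may report arbitrary values. As in the model of Das and Kempe, all that is known about the true readings is that any two differ by at most their distance in a given metric. With honest sensors, the best set for predicting the average is a $k$-median solution. With liars, it is the set whose $k$-median cost is smallest after the most damaging $2b$ deletions.

Our main result is a polynomial-time $O(\log b)$-approximation for this problem, in every metric and with exactly $k$ sensors. In doubling metrics, the ratio is constant. The same algorithm gives an $O(\log t)$-approximation for robust facility location with $t$ failures, where the previous ratios were linear in $t$.

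The guarantee extends to all 0-centered aggregates and to all linear aggregates, even with weights of both signs. For the latter, we show that the prediction error is within a factor 4 of a clustering objective, for all sensor sets simultaneously.

## 1 Introduction

A sensor network can save energy by reading a few of its sensors and inferring the quantity of interest from them. Das and Kempe [9] gave a worst-case model for this task. The sensors lie in a metric space, distances bound the differences between readings, and an adversary chooses the readings subject to these bounds. They proved that selecting sensors for the average is the $k$-median problem, and selecting them for the maximum is the $k$-center problem.

These results assume that every sampled value is correct, and the experiments in [9] are run on data from which outliers have been removed. The assumption matters, since a single wrong report can move the prediction function of [9] arbitrarily far. However, the constraints that let us infer unsampled values also let sampled sensors check one another. It is thus natural to ask which sensors to sample if up to $b$ of them may lie.

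Sensors must be close together to check one another, and far apart to cover the area. For the average, not every sensor needs to be checked. The adversary has only $b$ lies for the whole network, so we can leave many regions unprotected as long as no small number of them matters much. The difficulty is to decide how much protection each region, at each scale, should receive.

Our results are the following.

1. Tolerating $b$ lies is exactly as hard as tolerating $2b$ deletions. A simple prediction function comes within a factor 2 of the best possible error (Section 3.1).

2. For every linear aggregate, there are concave functions $g_i$ such that the error of every set $S$ of honest sensors is within a factor 4 of $\sum_i g_i(d(i,S))$ (Section 3.3). This covers non-monotone aggregates, such as the difference between the averages of two regions.

3. For any objective of this form, the worst-case cost after $t$ deletions can be minimized to within a factor $O(\log(t+2))$ (Section 4). This is our main result. The algorithm selects exactly $k$ sensors, withstands the full $t$ deletions, and runs in polynomial time even when $t$ is part of the input.

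**Remark 1.1** *The well-studied fault-tolerant $k$-median problem charges each point for its distances to several nearest centers. It is the wrong objective here. Take $3m$ sites at mutual distance 1, where $m\ge2$ sites hold three sensors each and the others hold one, and let $k=3m$. The total distance to the three nearest selected sensors is minimized by selecting all the triples. This set has $k$-median cost $2m$. Selecting one sensor per site costs at most 6 after any two deletions.*

### 1.1 Related Work

The closest algorithmic work is that of Chechik and Peleg [6] on *robust fault-tolerant facility location*. There, one minimizes opening costs plus the worst-case connection cost after $t$ open facilities fail. They gave a $(1.5+7.5t)$-approximation. Li et al. [15] and Byrka et al. [4] improved the constants, the latter to $t+5+4/t$. To our knowledge, no ratio sublinear in $t$ was known, either for this problem or for its version with a budget of $k$ facilities. Our constants are large, so the improvement concerns the growth in $t$.

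Finding the worst deletions for a given set is the interdiction median problem of Church et al. [8]. When each client faces its own worst failures, constant factors are known for $k$-center [14] and $k$-median [12].

Estimation from faulty sensors goes back at least to Marzullo [16]. The principle that $b$ errors are worth $2b$ erasures is standard in coding theory and in secure state estimation [11]. Theorem 3.1 is an instance of it.

For a linear aggregate, the error of a set $S$ is a transportation cost in which movement inside $S$ is free, as studied by Buttazzo and Stepanov [3]. For nonnegative weights, its identification with $k$-median is well known (see, e.g., [13]). Section 3.3 runs the classical primal-dual method for minimum-cost flow. The new point is that a single run describes all sets $S$.

Our algorithm borrows several tools. It uses radii similar to those of Mettu and Plaxton [17], and region growing in the style of Awerbuch and Peleg [2]. It forms bundles by greedy capture, a rule from proportionally fair clustering [7], whose fractional form appears in Ebadian and Micha [10]. Lemma 4.5 adapts the rounding methods of Charikar and Li [5] and Swamy [19]. The new ingredients are the inequalities of Lemma 4.2, and the proof that greedy bundles preserve them under all deletions (Lemma 4.4).

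## 2 Preliminaries and Notation

The sensors form a set $V=\{1,\dots,n\}$ with a metric $d$. Distinct sensors may be at distance 0. We write $d(i,S)=\min_{j\in S}d(i,j)$, with $d(i,\emptyset)=\infty$. The closed and open balls around $i$ are $B(i,r)$ and $B^\circ(i,r)$. For a vector $\mathbf y$, we write $y(U)=\sum_{j\in U}y_j$, and for a number $z$, we write $z_+=\max(z,0)$. All input numbers are rational.

A vector $\mathbf x$ of readings is *valid* if $|x_i-x_j|\le d(i,j)$ for all $i,j$. An algorithm selects a set $S$ of $k>2b$ sensors. The adversary picks a valid $\mathbf x$ and a *report* $\mathbf z\in\mathbb R^S$ that differs from $\mathbf x$ on at most $b$ sensors of $S$. From $\mathbf z$, the algorithm predicts the aggregate $f(\mathbf x)$.

We let $E_b(S)$ be the worst-case absolute error of the best prediction function for $S$. Thus, $E(S):=E_0(S)$ is the quantity studied in [9].

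A *cost function* is a continuous, non-decreasing, concave function $g$ on $[0,\infty)$ with $g(0)=0$. It satisfies $g(r+r')\le g(r)+g(r')$, and $g(\lambda r)\le\lambda g(r)$ for $\lambda\ge1$.

**Definition 2.1 (robust $k$-median)** *Given cost functions $g_1,\dots,g_n$ and integers $k>t\ge0$, let*
$$C(S)=\sum_i g_i(d(i,S)),\qquad C_t(S)=\max_{F\subseteq S,\ |F|\le t}C(S\setminus F).$$
*The goal is to select a set $S$ of $k$ sensors minimizing $C_t(S)$.*

Our algorithm needs only the table of values $g_i(d(i,j))$.

## 3 Characterizing the Worst-Case Error

In this section, we reduce sensor selection with liars to clustering problems. Section 4 can be read independently.

### 3.1 Lies and Deletions

**Theorem 3.1** *For every aggregate $f$ and every set $S$ with $|S|>2b$,*
$$E_b(S)=\max_{F\subseteq S,\ |F|\le 2b}E(S\setminus F).$$

**Proof.** Given a report, the best prediction is the midpoint of the range of $f$ over the valid vectors that could have produced it. Its error is half the length of this range.

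Two valid vectors can produce the same report if and only if they differ on at most $2b$ sensors of $S$. For the "if" direction, let the report follow one vector on half of these sensors and the other vector on the rest. Hence,
$$E_b(S)=\tfrac12\sup\{f(\mathbf x)-f(\mathbf x'):\ \mathbf x,\mathbf x'\text{ valid, differing on at most }2b\text{ sensors of }S\}.\tag{1}$$
The theorem follows by comparing (1) with its special case $b=0$ for the sets $S\setminus F$. ∎

Computing the midpoint involves a search over all possible sets of liars. We can avoid this search as follows. While two remaining reports satisfy $|z_i-z_j|>d(i,j)$, discard both. Then set $\hat x_i=\min_j(z_j+d(i,j))$, where $j$ ranges over the remaining sensors, and output $f(\hat{\mathbf x})$.

**Corollary 3.2** *This prediction function has error at most $2E_b(S)$. It takes time $O(kn)$, plus one evaluation of $f$.*

**Proof.** Suppose that $m$ pairs are discarded. Each contains a liar, so $m\le b$, some report remains, and at most $b-m$ of the remaining reports are false. The vector $\hat{\mathbf x}$ is valid and agrees with all remaining reports. It therefore differs from the truth on at most $2m+(b-m)\le2b$ sensors of $S$. Now apply (1). ∎

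### 3.2 Predicting the Average, Maximum or Minimum

Das and Kempe [9, Section 3] prove that $E(S)=\frac1n\sum_i d(i,S)$ for the average, and $E(S)=\frac12\max_i d(i,S)$ for the maximum or minimum. For their class of *0-centered* aggregates [9, Definition 3.7], they prove that $E(S)=\sum_i g_i(d(i,S))$. Here, $g_i(r)=\frac12(f(r\mathbf e_i)-f(-r\mathbf e_i))$ is a cost function, and $\mathbf e_i$ is the $i$-th unit vector. Theorem 3.1 therefore gives the following.

**Corollary 3.3**

1. *For the average, and for every 0-centered aggregate, $E_b(S)=C_{2b}(S)$ with the cost functions above.*
2. *For the maximum or minimum, $E_b(S)$ is half the largest distance from a sensor to its $(2b+1)$-st nearest member of $S$.*

The second objective has a 3-approximation due to Khuller et al. [14]. The first is the subject of Section 4.

### 3.3 A general result for linear aggregates

Now let $f(\mathbf x)=\mathbf a\cdot\mathbf x$, with weights of arbitrary signs. By (1),
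$$E(S)=\max\{\mathbf a\cdot\mathbf x:\ \mathbf x\text{ valid, and }x_i=0\text{ for }i\in S\}.$$
Nearby weights of opposite signs can cancel. For example, place weights $1,-1,1$ at positions $0,1,N$ on a line, with $N$ large. Sampling the last sensor gives error 1, while sampling the middle one gives error $N$. Nevertheless, all cancellation can be accounted for before $S$ is chosen.

**Theorem 3.4** *For every metric and every $\mathbf a$, there are cost functions $g_i$ such that for all nonempty $S$,*
$$E(S)\ \le\ \sum_i g_i(d(i,S))\ \le\ 4E(S).$$
*With 32 in place of 4, such functions can be computed in polynomial time.*

**Proof.** Sensors at distance 0 have equal readings. We may thus merge them, adding their weights, and assume that all distances are positive.

*The construction.* We let a parameter $r$ grow from 0. We maintain a flow $\pi\ge0$, uncancelled weights $\boldsymbol\sigma$, and a valid vector $\mathbf u$ with entries in $[0,r]$, such that:

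- (a) $a_i=\sigma_i+\sum_j(\pi_{ij}-\pi_{ji})$;
- (b) $u_i-u_j=d(i,j)$ whenever $\pi_{ij}>0$;
- (c) $u_i=r$ if $\sigma_i>0$, and $u_i=0$ if $\sigma_i<0$.

Initially, $\pi=0$, $\boldsymbol\sigma=\mathbf a$ and $\mathbf u=\mathbf 0$. Call an arc $(i,j)$ *available* if $u_i-u_j=d(i,j)$ or $\pi_{ji}>0$. Let $A$ be the set of sensors reachable from $\{i:\sigma_i>0\}$ along available arcs.

If $A$ contains a sensor with $\sigma_j<0$, push flow to it along such a path, reducing $\pi$ on arcs used backwards. Stop when the weight of an endpoint, or the flow on a backward arc, reaches 0. Otherwise, raise $r$ and all $u_i$ with $i\in A$ at unit rate, until an arc leaving $A$ becomes available.

An arc carrying flow has both or neither of its endpoints in $A$, so both steps preserve the invariants. There are finitely many pushes, since the weights are rational, and $A$ grows strictly at each event between pushes. Hence, there are finitely many events.

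Each $\sigma_i$ moves monotonically towards 0. Therefore,
$$g_i(s):=\int_0^s|\sigma_i(r)|\,dr$$
is a cost function.

We will use two facts. First, by (a), a set $Z$ has $a(Z)\le\sigma(Z)$ if no flow leaves it, and $a(Z)\ge\sigma(Z)$ if no flow enters it. Second, by (b), if $\mathbf x$ is valid, then $\mathbf x-\mathbf u$ does not decrease, and $\mathbf x+\mathbf u$ does not increase, along any arc carrying flow.

*The first inequality.* Let $\mathbf x\ge\mathbf 0$ be valid, and let $Y(r)=\{i\in A(r):u_i(r)<x_i\}$. No flow leaves $Y(r)$. While $r$ grows, $A$ contains all positive and no negative entries of $\boldsymbol\sigma$. By (c),
$$a(Y(r))\le\sigma(Y(r))=\sum_{i:\ a_i>0,\ x_i>r}\sigma_i(r).$$
Integrating up to $r^*=\max_i x_i$ gives
$$\sum_i a_i\min(x_i,u_i(r^*))\le\sum_{i:\ a_i>0}g_i(x_i).$$
At time $r^*$, the remainder $v_i=(x_i-u_i(r^*))_+$ vanishes where $\sigma_i>0$, and does not decrease along flow arcs. Thus,
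$$\mathbf a\cdot\mathbf v=\boldsymbol\sigma\cdot\mathbf v+\sum_{i,j}\pi_{ij}(v_i-v_j)\le0,$$
and we conclude that $\mathbf a\cdot\mathbf x\le\sum_{a_i>0}g_i(x_i)$.

All properties used are preserved if we negate $\mathbf a$ and $\boldsymbol\sigma$, reverse $\pi$, replace $u_i$ by $r-u_i$, and complement $A$. Hence, also $-\mathbf a\cdot\mathbf x\le\sum_{a_i<0}g_i(x_i)$.

If a valid vector vanishes on $S$, then its positive and negative parts are valid and bounded by $d(\cdot,S)$. Adding the two bounds gives $E(S)\le\sum_i g_i(d(i,S))$.

*The second inequality.* Let $\Delta_i=d(i,S)$. We construct bad readings by stopping the process at different times for different sensors. Define $h_i$ and $h_i'$ by
$$2h_i-u_i(h_i)=\Delta_i,\qquad h_i'+u_i(h_i')=\Delta_i.$$
Both left-hand sides are continuous, start at 0, and have slope at least 1, so the solutions exist and are unique. Let
$$x_i=u_i(h_i)-\bigl(h_i'-u_i(h_i')\bigr)=2(h_i-h_i').$$
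This vector vanishes on $S$.

For any $i,j$, validity of $\mathbf u$ gives $2h_j-u_i(h_j)\ge\Delta_j-d(i,j)$ and $h_i'+u_j(h_i')\ge\Delta_i-d(i,j)$. Since the slopes are at least 1 and $|\Delta_i-\Delta_j|\le d(i,j)$, it follows that
$$h_i\le h_j+d(i,j)+(\Delta_i-\Delta_j),\qquad h_j'\le h_i'+d(i,j)-(\Delta_i-\Delta_j).$$
Adding these yields $x_i-x_j\le4d(i,j)$. So $\mathbf x/4$ is valid, and $\mathbf a\cdot\mathbf x\le4E(S)$.

To bound $\mathbf a\cdot\mathbf x$ from below, let
$$Z(r)=\{i\in A(r):\Delta_i+u_i(r)>2r\},\qquad Z'(r)=\{i\notin A(r):\Delta_i-u_i(r)>r\}.$$
The two inequalities say that $r<h_i$ and $r<h_i'$, respectively. Hence,
$$\mathbf a\cdot\mathbf x=\int_0^\infty\bigl(a(Z(r))-a(Z'(r))\bigr)\,dr.$$
No flow enters $Z(r)$, and none leaves $Z'(r)$. The integrand is thus at least $\sigma(Z(r))-\sigma(Z'(r))$, which by (c) equals $\sum_{i:\Delta_i>r}|\sigma_i(r)|$. Integrating gives $\mathbf a\cdot\mathbf x\ge\sum_i g_i(\Delta_i)$.

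*Computation.* The process may have many events, so we sample it. Define $\hat g_i$ like $g_i$, but round $r$ down to a power of 2 in the integrand. By monotonicity, $g_i\le\hat g_i\le2g_i$. Below the smallest distance, $\boldsymbol\sigma=\mathbf a$, and values of $r$ above the largest distance are irrelevant. So only polynomially many values of $r$ are needed.

By (b), (c) and complementary slackness, the state at time $r$ minimizes
$$\sum_{i,j}\pi_{ij}d(i,j)+r\sum_{i:\ a_i>0}\sigma_i$$
subject to (a), $\pi\ge0$, and each $\sigma_i$ being 0 or of the sign of $a_i$. This is a minimum-cost flow problem with one extra node that absorbs $\boldsymbol\sigma$. Solving it recovers $\boldsymbol\sigma(r)$ if the optimum is unique, which holds if no simple cycle has signed cost 0.

To ensure this, first add $\eta(1+3^{-e})$ to the distance of the $e$-th pair of sensors, for $e=1,2,\dots$. This gives a metric $d'$. No nontrivial sum of the added terms with coefficients in $\{0,\pm1\}$ vanishes. Hence, a sufficiently small $\eta$ of polynomial bit length excludes zero-cost cycles for all needed $r$, and keeps $d\le d'\le2d$.

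Passing from $d$ to $d'$ changes $E(S)$ and $d(i,S)$ by a factor of at most 2. The functions $2\hat g_i$ computed for $d'$ thus satisfy the theorem for $d$, with constant $2\cdot2\cdot4\cdot2=32$. ∎

Since the same functions work for every set, they work for every $S\setminus F$.

**Corollary 3.5** *For every linear aggregate, one can compute in polynomial time cost functions such that $E_b(S)\le C_{2b}(S)\le32E_b(S)$ for all $b$ and all $S$ with $|S|>2b$.*

## 4 Approximation Algorithms

Let $L=3+2\lceil\log_2(t+1)\rceil$. If the metric has doubling constant $M$, i.e., every ball is covered by $M$ balls of half the radius, we may instead take $L=4M^4$.

**Theorem 4.1** *There is a deterministic polynomial-time $O(L)$-approximation algorithm for robust $k$-median.*

The algorithm guesses a bound $R$ on the optimum, solves a linear program, and rounds the solution. We describe these steps in turn.

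### 4.1 The linear program

For each $i$, let $r_i$ be the largest $r$ such that $V\setminus B^\circ(i,r)$ is nonempty and $C(V\setminus B^\circ(i,r))\le R$. Thus, $r_i$ is the radius of the largest ball around $i$ that we could afford to lose entirely. Since $B^\circ(j,r_i-d(i,j))\subseteq B^\circ(i,r_i)$, we have $|r_i-r_j|\le d(i,j)$.

Every set $O$ with $|O|>t$ and $C_t(O)\le R$ has at least $t+1$ sensors in $B(i,r_i)$. Otherwise, deleting them would show that $r_i$ could be increased. This takes care of distances beyond $r_i$. For smaller distances, define the *damage* of a region $U\subseteq V$ as
$$D(U)=\sum_i g_i\bigl(\min(r_i,\ d(i,V\setminus U))\bigr).$$

The condition $C_t(O)\le R$ speaks only about regions with at most $t$ selected sensors. The next lemma turns it into a linear inequality for every region.

**Lemma 4.2** *If $|O|>t$ and $C_t(O)\le R$, then for every $U\subseteq V$,*
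$$D(U)\le LR\Bigl(2+\frac{4\,|O\cap U|}{t+1}\Bigr).$$

**Proof.** We begin with general metrics. Let
$$s_i=\frac1L\min(r_i,d(i,V\setminus U)),\qquad N_i=O\cap B^\circ(i,s_i)\subseteq O\cap U.$$
Call $\sum_{i\in Q}g_i(s_i)$ the *value* of a set $Q$, and write $N_Q=\bigcup_{i\in Q}N_i$. By concavity, $D(U)$ is at most $L$ times the value of $V$.

A set $Q$ has value at most $R$ in each of the following cases:

- (i) $|N_Q|\le t$. Deleting $N_Q$ from $O$ then leaves each $i\in Q$ at distance at least $s_i$ from the remaining sensors.
- (ii) All balls $B^\circ(i,s_i)$ with $i\in Q$ lie in one ball $B^\circ(c,r_c)$. The bound then follows from the definition of $r_c$.

It suffices to partition $V$ into at most $2+4|O\cap U|/(t+1)$ such sets. The sensors with $N_i=\emptyset$ form one set of type (i). Call all other sensors *active*. We maintain a pool $P$, initially $O\cap U$, such that $N_i\subseteq P$ for all active $i$.

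In each round, choose an active $c$ with the largest $s_c$, and write $s=s_c$. Let
$$m_\ell=|P\cap B(c,(2\ell+1)s)|,$$
so that $m_0\ge1$. Take the smallest $\ell\ge0$ for which $m_\ell\ge(t+1)/2$ or $m_{\ell+1}\le2m_\ell$. If $\ell\ge1$, then $2^{\ell-1}\le m_{\ell-1}<(t+1)/2$. In all cases, therefore, $2\ell+3\le L$.

Let $Q$ be the set of active sensors in $B(c,(2\ell+2)s)$, and let $K=P\cap B(c,(2\ell+1)s)$. Deactivate $Q$, and remove $K$ from $P$. Any sensor $i$ that remains active is farther than $s\ge s_i$ from $K$, so $N_i\subseteq P$ still holds.

The balls $B^\circ(i,s_i)$ with $i\in Q$ lie in $B^\circ(c,(2\ell+3)s)\subseteq B^\circ(c,r_c)$. Thus, $Q$ is of type (ii). Call the round *heavy* if $|K|\ge(t+1)/2$, and *light* otherwise. In a light round,
$$|N_Q|\le m_{\ell+1}\le2|K|<t+1,$$
so $Q$ is also of type (i).

Keep the sets from heavy rounds as they are. Among the sets from light rounds, repeatedly merge two sets $Q,Q'$ with $|N_Q|+|N_{Q'}|\le t$. The resulting sets are of type (i), and all but at most one have $|N_Q|\ge(t+1)/2$. The total number of sets from all rounds is thus at most
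$$1+\sum_{\text{heavy}}\frac{2|K|}{t+1}+\sum_{\text{light}}\frac{4|K|}{t+1}\ \le\ 1+\frac{4\,|O\cap U|}{t+1},$$
because the sets $K$ are disjoint subsets of $O\cap U$. This proves the general case.

In a doubling metric, define $s_i$ with 4 in place of $L$. In each round, choose an active $c$ with the largest $r_c$, and deactivate the set $Q$ of active sensors in $B(c,r_c/4)$. This set is of type (ii), and $N_Q\subseteq B(c,r_c/2)$.

If $j\in N_Q$, then $\frac23r_j\le r_c\le2r_j$. The centers of all rounds with $j\in N_Q$ therefore lie in $B(j,r_j)$ and are more than $r_j/6$ apart, so there are at most $M^4$ of them. Hence, $\sum_Q|N_Q|\le M^4|O\cap U|$. Merging the sets with $|N_Q|\le t$ as before leaves at most $2+2M^4|O\cap U|/(t+1)$ sets in total. Since $D(U)$ is at most 4 times the value of $V$, the lemma holds with $L=4M^4$. ∎

**Remark 4.3** *The logarithm in Lemma 4.2 is necessary. Take a bounded-degree expander with $n\ge2t$ vertices, $g_i(r)=r$, $O=V$, and $R=C_t(V)$. Expansion gives $R=O(t)$, and bounded degree gives $r_i=\Omega(\log t)$. So $D(V)=\Omega(n\log t)$, while the right-hand side is $O(Ln)$.*

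The linear program asks for $\mathbf y\in[0,1]^V$ with $y(V)=k$ and
$$y(B(i,r_i))\ge t+1\quad\text{for all }i,\tag{2}$$
$$D(U)\le LR\Bigl(2+\frac{4\,y(U)}{t+1}\Bigr)\quad\text{for all }U\subseteq V,\tag{3}$$
$$\sum_i\int_0^\infty\bigl(1-y(B(i,r))\bigr)_+\,dg_i(r)\le R.\tag{4}$$
For the indicator vector of a set $O$, the left-hand side of (4) is $C(O)$. Hence, the indicator vector of any $k$-set $O$ with $C_t(O)\le R$ is feasible.

There are at most $n^2$ distinct balls, and (4) becomes linear with one auxiliary variable for each. To separate (3), note that
$$D(U)=\sum_i\int_0^{r_i}\mathbf 1[B(i,r)\subseteq U]\,dg_i(r)$$
is a nonnegative combination of supermodular functions. A most violated constraint can thus be found by submodular function minimization. So the program can be solved in polynomial time by the ellipsoid method.

### 4.2 The rounding algorithm

We regard a feasible $\mathbf y$ as mass placed on the sensors, and split it into $k$ *bundles* of mass 1. To form the next bundle, find a ball of smallest radius that contains at least one unit of unassigned mass, and take exactly one unit from it. The mass of a sensor may be split among several bundles.

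A *transversal* is a set $S$ of $k$ distinct sensors, one from the support of each bundle. We first show that every transversal withstands deletions.

**Lemma 4.4** *Every transversal $S$ satisfies $C_t(S)\le4C(S)+50LR$.*

**Proof.** Let $T=S\setminus F$, where $F\subseteq S$ and $|F|\le t$. Let $\mathbf y^T$ be the sum of the bundles represented in $T$. The other bundles have total mass $|F|$. We claim that for all $v$ and $r$,
$$y^T(B(v,r))\ge1\quad\Longrightarrow\quad d(v,T)\le3r.\tag{5}$$
Among the bundles represented in $T$ that have mass in $B(v,r)$, consider the one formed first. At that time, $B(v,r)$ contained a unit of unassigned mass, so the bundle was taken from a ball of radius at most $r$. Its representative is thus within $2r$ of a point of $B(v,r)$. This proves (5).

By (2), $y^T(B(i,r_i))\ge1$. Hence, $d(i,T)\le3r_i$ for all $i$.

Next, consider the region in which the deletions have a large effect:
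$$U=\{j:\ d(j,T)>4\,d(j,S)\}.$$
Assign each $j\in U$ to a nearest sensor $v\in S$. Then $v\in F$, and
$$d(v,T)\ge d(j,T)-d(j,v)>3\,d(j,v).$$
Apply (5) to the smallest ball around $v$ containing all sensors assigned to $v$. It shows that these sensors have $\mathbf y^T$-mass less than 1. Therefore, $y^T(U)\le|F|$, and $y(U)\le2|F|\le2t$. Constraint (3) now gives $D(U)\le10LR$.

Finally, fix $i$, and let $j$ be a nearest sensor outside $U$. One exists because $T$ is disjoint from $U$. Then
$$d(i,T)\le d(i,j)+4\,d(j,S)\le5\,d(i,V\setminus U)+4\,d(i,S).$$
Together with $d(i,T)\le3r_i$, this gives
$$d(i,T)\le5\min(r_i,d(i,V\setminus U))+4\,d(i,S).$$
Applying $g_i$ and summing, we obtain $C(T)\le5D(U)+4C(S)\le 50LR+4C(S)$. ∎

It remains to find a transversal that is cheap when nothing is deleted.

**Lemma 4.5** *In polynomial time, one can compute a distribution over polynomially many transversals $S$ such that $\Pr[j\in S]=y_j$ for all $j$, and $\mathbb E[C(S)]\le58R$.*

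**Proof.** Let $\alpha_i$ be the smallest radius with $y(B(i,\alpha_i))\ge\frac12$. Scan the sensors by non-decreasing $\alpha_i$, and make $i$ a *center* unless an earlier center is within distance $2\alpha_i$. Any two centers satisfy $d(c,c')>2\max(\alpha_c,\alpha_{c'})$.

Let $\gamma_c$ be half the distance from the center $c$ to the nearest other center $c'$, or $\infty$ if there is none. If $\gamma_c$ is finite, then $B(c,3\gamma_c)$ contains the disjoint balls $B(c,\alpha_c)$ and $B(c',\alpha_{c'})$, and so has mass at least 1. By (5) with $T=S$, every transversal satisfies $d(c,S)\le9\gamma_c$.

The balls $B(c,r)$ with $c$ a center and $r<\gamma_c$, together with all singletons, form a laminar family $\mathcal L$. Introduce a variable $w_{qj}\ge0$ for each bundle $q$ and each sensor $j$ in its support, with the constraints
$$\sum_j w_{qj}=1\quad\text{for all }q,\qquad \lfloor y(X)\rfloor\le\sum_q\sum_{j\in X}w_{qj}\le\lceil y(X)\rceil\quad\text{for all }X\in\mathcal L.$$
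The rows come from two laminar families on the variables. The matrix is therefore totally unimodular [18, Chapter 41], and the polytope is integral.

The bundles themselves give a feasible point. Write it, in polynomial time, as a convex combination of polynomially many vertices. Each vertex is a transversal, since the singleton constraints prevent a sensor from being chosen twice. The resulting distribution has marginals $\mathbf y$, and it misses each $X\in\mathcal L$ with probability exactly $(1-y(X))_+$.

We claim that for all $i$ and $r$,
$$\Pr[d(i,S)>29r]\le2\bigl(1-y(B(i,r))\bigr)_+.$$
If $r<\alpha_i$, the right-hand side exceeds 1. Otherwise, some center $c$ is within $2r$ of $i$. If $3r\ge\gamma_c$, then $d(i,S)\le2r+9\gamma_c\le29r$ always holds. If $3r<\gamma_c$, then $B(c,3r)$ belongs to $\mathcal L$ and contains $B(i,r)$, and $d(i,S)\le5r$ unless $S$ misses it. This proves the claim.

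Integrating against $dg_i$ and using (4) gives $\sum_i\mathbb E[g_i(d(i,S)/29)]\le2R$. The lemma follows by concavity. ∎

**Proof of Theorem 4.1.** The optimum is either 0, or lies between the smallest positive value $g_i(d(i,j))$ and $n$ times the largest. Try $R=0$ and the powers of 2 covering this range, and keep the smallest $R$ for which the linear program is feasible. This $R$ is at most twice the optimum.

Among the transversals of Lemma 4.5, output one minimizing $C(S)$. By Lemma 4.4, it satisfies $C_t(S)\le(232+50L)R$. ∎

### 4.3 Consequences

Combining Theorem 4.1 with Corollaries 3.2, 3.3 and 3.5 answers our original question.

**Corollary 4.6** *Let $f$ be linear, or 0-centered and efficiently computable. There are polynomial-time algorithms for selecting $k$ sensors and predicting $f$ whose worst-case error against $b$ liars is within a factor $O(\log(b+2))$ of the best achievable by any $k$ sensors and any prediction function. For metrics with bounded doubling constant, the factor is $O(1)$.*

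Because the rounding preserves marginals, it also handles opening costs.

**Corollary 4.7** *Given opening costs $p_j\ge0$, the problem of minimizing $p(S)+C_t(S)$ over all sets with $|S|>t$ has a polynomial-time $O(\log(t+2))$-approximation.*

**Proof.** For each $k$ and each guess $R$, minimize $\mathbf p\cdot\mathbf y$ over the linear program. Among all transversals produced, output one minimizing $p(S)+4C(S)+50LR$. By Lemma 4.4, this quantity is an upper bound on the objective.

Let $O$ be optimal, and consider $k=|O|$ and a guess with $C_t(O)\le R\le2C_t(O)$. By Lemma 4.5, the expectation of the upper bound is then at most $p(O)+(232+50L)R$. ∎

Robust fault-tolerant facility location [6] is the case $g_i(r)=\omega_i r$, where $\omega_i$ is the demand of client $i$. Locations at which no facility may be opened are handled by adding the constraints $y_j=0$.

## 5 Conclusions

When sensors may lie, selecting them for a linear or 0-centered aggregate remains a clustering problem, with the cost measured after an adversary has deleted some centers. We showed that this problem can be approximated to within a factor logarithmic in the number of liars, without using additional sensors.

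We do not know whether a constant factor is possible in general metrics. Remark 4.3 shows only that Lemma 4.2 cannot be improved. The only hardness we know is the constant-factor hardness inherited from $k$-median (see [1]). We have not optimized our constants or evaluated the algorithm on data, and a combinatorial algorithm would be preferable in practice.

It would also be interesting to find the best constant in Theorem 3.4. It is at least 2. For three sensors at mutual distance 1 with weights $1,-1,0$, the sets $\{1,3\}$, $\{2,3\}$ and $\{3\}$ all have error 1, and the first two force $g_1(1)+g_2(1)\ge2$.
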